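\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\aVal}{\mathrm{aVal}}
\newcommand{\cVal}{\mathrm{cVal}}
\newcommand{\outcome}{\mathbf{Out}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Maximal uniform chains by repair:\\ A short proof for generalised safety/reachability games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a game with more than two payoffs, a dominated strategy need not lie below any admissible one. Basset, Jecker, Pauly, Raskin and Van den Bogaard found a remedy for generalised safety/reachability games on finite graphs. Above each dominated finite memory strategy there is either an admissible finite memory strategy, or a chain that is realized by one automaton with a countdown counter and is maximal among chains of finite memory strategies.

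We give a short, self-contained proof of this theorem. The chain comes from a single rule: follow a plan, and replace it when it stops being worth following. The replacement plans are worst-case optimal throughout the play. This makes the normal form of the original proof unnecessary, together with the lemmas that support it.
\end{abstract}

\section{Introduction}

Games on finite graphs are the standard setting for reactive synthesis. A player who cannot force her best payoff can still avoid \emph{dominated} strategies, those for which some alternative is never worse and sometimes better. The remaining strategies are called \emph{admissible}. With boolean objectives and perfect information nothing is lost by keeping only these, as Berwanger~\cite{Berwanger} showed that there is an admissible strategy above each dominated one.

With three payoffs this breaks down~\cite[Example~9]{BPRS}. It can be better to ask the opponent for help $n+1$ times than $n$ times, and yet risky to ask forever (Example~\ref{ex:help}). Basset, Jecker, Pauly, Raskin and Van den Bogaard~\cite{BJPRV} proposed to regard such a chain of strategies as a single behaviour. They call a chain \emph{uniform} if one automaton realizes its $n$-th member when a counter is set to $n$. Their central result~\cite[Theorem~35]{BJPRV} concerns generalised safety/reachability games. It places every dominated finite memory strategy below an admissible finite memory strategy, or below a uniform chain that is maximal among chains of finite memory strategies.

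\paragraph*{Our contributions.}
We give a simpler proof of that result in its full strength (Theorem~\ref{theo:main}).

The proof in~\cite{BJPRV} has two stages. The strategy is first brought into a \emph{preadmissible} normal form by rewriting its automaton repeatedly. The automaton is then enlarged to remember earlier states, and equipped with counted jumps back to them. Maximality is derived from a value-based characterization of admissibility, and from three further lemmas showing that a preadmissible strategy has the same worst-case and best-case payoffs as any strategy above it~\cite[Lemmas~26 and~28--31]{BJPRV}.

We need none of these steps. The saving comes from a different choice of the strategies to which one switches. In~\cite{BJPRV} they secure the value of their starting vertex and, subject to that, maximize the best-case payoff. We ask only for \emph{some} chance of exceeding that value. In exchange we can have worst-case optimality at \emph{every} later history (Lemma~\ref{lem:plans}). One repair rule, applied directly to the given strategy, then produces the chain (Definition~\ref{def:repair}). One comparison of three outcomes (Lemma~\ref{lem:three}) serves for both admissibility and maximality.

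\paragraph*{Related work.}
The closest work is~\cite{BJPRV}, and we keep several of its ideas: switching to a fixed strategy for the current vertex, counting only at vertices of positive value, comparing two strategies through a common upper bound, and the final pumping argument.

What we call soundness is the condition $\star$ of Brenguier, P\'erez, Raskin and Sankur, who use it to characterize admissibility~\cite[Theorem~11]{BPRS}. We do not use that characterization. The elementary argument of Lemma~\ref{lem:split} comes from its proof, as does the device of following an outcome until the opponent leaves it. Strategies that are optimistic for a while and cautious afterwards were also studied, for discounted-sum games, in~\cite{CPV}.

Pauly~\cite{Pauly} gave a simpler proof that dominance between uniform chains is decidable. He quotes the theorem considered here without reproving it, and we know of no earlier proof besides that of~\cite{BJPRV}.

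\section{Background}

\subsection{Games on finite graphs}

A \emph{generalised safety/reachability game} is played on a finite directed graph $(V,E)$ without dead ends, from an initial vertex $v_0$. The \emph{protagonist} moves at the vertices of a set $V_1\subseteq V$. The other players are merged into one \emph{antagonist}, who moves everywhere else. Certain vertices are designated as \emph{leaves}. A leaf carries an integer, and its only outgoing edge is a self-loop.

\paragraph*{Outcomes and histories.}
Infinite paths are \emph{outcomes}, and non-empty finite paths are \emph{histories}. Prefixes need not be proper. The protagonist's payoff $p(\rho)$ is the integer of the leaf reached by the outcome $\rho$, or $0$ if $\rho$ reaches no leaf. So there are finitely many payoffs, and deleting a finite prefix does not change the payoff.

\paragraph*{Strategies and dominance.}
A \emph{strategy} of a player picks a successor after each history ending in one of that player's vertices. We use Greek letters for strategies of the protagonist and $t$ for those of the antagonist. A path is \emph{compatible} with $\sigma$ if all the protagonist's moves in it agree with $\sigma$. Such paths start at $v_0$ unless we name another vertex.

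Continuing a history $h$ according to $\sigma$ and $t$ gives an outcome $\outcome_h(\sigma,t)$, with payoff $p(h,\sigma,t)$. We write $\sigma\preceq_h\tau$ if $p(h,\sigma,t)\le p(h,\tau,t)$ for all $t$. In these notations we omit $h$ when $h=v_0$. We say that $\tau$ \emph{dominates} $\sigma$, written $\sigma\prec\tau$, if $\sigma\preceq\tau$ and $\tau\not\preceq\sigma$. A strategy is \emph{admissible} if no strategy, of any memory, dominates it.

\paragraph*{Antagonistic and cooperative values.}
Let
\[
\aVal(h,\sigma)=\min_t p(h,\sigma,t),\qquad
\cVal(h,\sigma)=\max_t p(h,\sigma,t),\qquad
\aVal(h)=\max_\sigma\aVal(h,\sigma).
\]
We call $\aVal(h)$ the \emph{value} of $h$. It depends only on the last vertex of $h$, and no move of the antagonist lowers it. A strategy $\sigma$ is \emph{optimal at $h$} if $\aVal(h,\sigma)=\aVal(h)$. It is \emph{positional} if its moves depend only on the current vertex. The next fact is classical (see~\cite{EM,Washburn}); we include a proof for completeness.

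\begin{fact}\label{fact:positional}
There is a positional strategy $\alpha$ that is optimal at every history.
\end{fact}
\begin{proof}
If $\aVal(v)>0$, a strategy optimal at $v$ forces a leaf, within a bounded number of steps by K\H{o}nig's lemma. Let $d(v)$ be the least bound achieved by such a strategy. For $v\in V_1$, let $\alpha(v)$ be the first move of a strategy optimal at $v$, chosen to achieve $d(v)$ if $\aVal(v)>0$. While $\alpha$ is followed the value never decreases, and $d$ drops at each step from a non-leaf that preserves a positive value. So the play either reaches a leaf and pays the value of that leaf, or sees no positive value and pays $0$. In both cases it pays at least the starting value.
\end{proof}

\begin{example}[{\cite[Example~9]{BPRS}, \cite[Example~1]{BJPRV}}]\label{ex:help}
In the \emph{Help-me?} game, the protagonist moves from $v_0$ to $v_1$ or to a leaf paying $1$. The antagonist moves from $v_1$ back to $v_0$ or to a leaf paying $2$. Let $s_n$ try $v_1$ up to $n$ times before settling for $1$. Then $s_0\prec s_1\prec\cdots$. The only other option is to try forever. This may pay $0$, so it dominates no $s_n$.
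\end{example}

\subsection{Parameterized automata and uniform chains}

A \emph{chain} is a set of strategies that are pairwise comparable under $\preceq$. For chains $C,D$ we write $C\sqsubseteq D$ if for each $\sigma\in C$ there is $\tau\in D$ with $\sigma\preceq\tau$. A chain \emph{dominates} $\sigma$ if one of its members does.

A strategy has \emph{finite memory} if a finite Mealy automaton realizes it. Such an automaton reads the play vertex by vertex, updates its state, and outputs a move on reading a vertex of $V_1$. A \emph{parameterized automaton}~\cite[Definition~32]{BJPRV} also has a counter and a set of \emph{counter-access} states. In these states the update and the move may depend on whether the counter is zero, and a non-zero counter is decremented. The other states neither read nor change the counter. Each initial counter value $n\in\N$ thus yields a finite memory strategy $\sigma_n$.

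Following~\cite[Definition~33]{BJPRV}, we call such a sequence $(\sigma_n)_{n\in\N}$ a \emph{maximal uniform chain} if $\sigma_0\prec\sigma_1\prec\cdots$, and if every chain $C$ of finite memory strategies with $(\sigma_n)_{n\in\N}\sqsubseteq C$ also satisfies $C\sqsubseteq(\sigma_n)_{n\in\N}$.

\section{Generalised safety/reachability games}

We fix a generalised safety/reachability game. Subsection~\ref{sub:sound} explains when a strategy should be replaced, and by what. Subsection~\ref{sub:repair} builds the chain and proves the theorem.

\subsection{Dominance and sound strategies}\label{sub:sound}

\begin{definition}
A strategy $\sigma$ is \emph{hopeful at $h$} if $\cVal(h,\sigma)>\aVal(h)$. A history $h$ is \emph{closed} if no strategy is both optimal and hopeful at $h$. A strategy is \emph{sound at $h$} if it is hopeful at $h$, or if it is optimal at $h$ and $h$ is closed.
\end{definition}

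Being closed depends only on the last vertex. Once a leaf is reached, all strategies are optimal and none is hopeful, so all are sound. If $\sigma\preceq_h\tau$, then each of the properties \emph{optimal}, \emph{hopeful} and \emph{sound} at $h$ passes from $\sigma$ to $\tau$. We use this without further mention.

\begin{lemma}\label{lem:split}
Let $\sigma\preceq\tau$, and let $h$ be compatible with both strategies. Then $\sigma\preceq_h\tau$. If moreover $h$ ends in $V_1$ and $\sigma$ is hopeful at $h$, then $\sigma(h)=\tau(h)$.
\end{lemma}
\begin{proof}
The antagonist can follow $h$ and then play any given $t$, which proves the first claim. If $\sigma(h)\ne\tau(h)$, he can cooperate after the first of these moves and minimize the payoff after the second. Hence $\cVal(h,\sigma)\le\aVal(h,\tau)\le\aVal(h)$, and $\sigma$ is not hopeful at $h$.
\end{proof}

\begin{lemma}\label{lem:plans}
For each vertex $v$ there is a finite memory strategy $\pi_v$ that is sound at $v$ and optimal at every history from $v$ compatible with it.
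\end{lemma}
\begin{proof}
If $v$ is closed, take the strategy $\alpha$ of Fact~\ref{fact:positional}. Otherwise let $r=\aVal(v)$. Some strategy optimal at $v$ is compatible with an outcome $\rho$ from $v$ such that $p(\rho)>r$. By optimality, all vertices of $\rho$ have value at least $r$. If $\rho$ reaches no leaf, we replace it by the outcome that repeats its first cycle forever. This keeps the payoff and the bound on the values. So we may assume that $\rho$ is ultimately periodic.

Let $\pi_v$ follow $\rho$, and switch to $\alpha$ for good as soon as the antagonist departs from $\rho$ or the value exceeds $r$. This takes finite memory. The value equals $r$ before the switch and is at least $r$ at the switch, while a play without a switch pays $p(\rho)>r$. Thus $\pi_v$ is optimal before the switch, and from then on it is optimal because $\alpha$ is. If the antagonist keeps to $\rho$, then either the outcome is $\rho$ or the switch happens at a value above $r$. So $\pi_v$ is hopeful at $v$.
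\end{proof}

The lemma would fail if $\pi_v$ had to maximize the cooperative value among the strategies optimal at $v$, as the replacement strategies of~\cite{BJPRV} do.

\begin{example}
At $v$ the antagonist chooses between payoff $1$ and a vertex $w$. At $w$ the protagonist either takes payoff $2$, or lets the antagonist choose between payoffs $1$ and $3$. Both options are optimal at $v$. Only the second has cooperative value $3$, and only the first is optimal at $w$.
\end{example}

\subsection{Repairs and maximal uniform chains}\label{sub:repair}

From now on we fix a finite memory strategy $\sigma$, and strategies $\pi_v$ as in Lemma~\ref{lem:plans}.

\begin{definition}\label{def:repair}
The strategy $\sigma_n$ always moves according to its current \emph{plan}. It starts with the plan $\sigma$ and with $n$ tokens. At each history $h$, before either player moves, it checks whether the plan is sound at $h$. If not, it makes a \emph{repair}: the plan becomes a fresh copy of $\pi_v$, started at the last vertex $v$ of $h$.

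A repair costs one token if $\aVal(v)>0$, and is free otherwise. If a token is required and none is left, $\sigma_n$ \emph{freezes at $h$} instead: it keeps its plan and makes no further checks.
\end{definition}

The \emph{plan at $h$} is the one that determines the play once any repair at $h$ has been made. When we speak of the plan at $h$, or of freezing at $h$, we take $h$ to be compatible with $\sigma_n$. By Lemma~\ref{lem:plans}, the plan at $h$ is sound at $h$ unless $\sigma_n$ has frozen, and it is optimal at $h$ unless it is the initial plan.

The sequence $(\sigma_n)_{n\in\N}$ is realized by a parameterized automaton. Indeed, the plans come from finitely many finite automata, and the soundness of a plan depends only on its state and the current vertex. We store that state and a flag for freezing, and keep the tokens in the counter. To make counter access depend on the state alone, tokens are fetched in advance. The automaton accesses the counter in the first step and in the step after each payment. It remembers whether it obtained a token, which it may spend in that step or later.

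\begin{example}
In the \emph{Help-me?} game, take $\sigma=s_0$ and $\pi_{v_0}=s_1$. The plan is unsound exactly when it is about to settle for $1$. Each token buys one more attempt, so $\sigma_n$ plays as $s_n$.
\end{example}

We first show that repairs do no harm.

\begin{lemma}\label{lem:improve}
We have $\sigma\preceq\sigma_n$. If $\pi$ is the plan of $\sigma_n$ at $h$, then $\pi\preceq_h\sigma_n$.
\end{lemma}
\begin{proof}
We prove both claims together, taking $\pi=\sigma$ and $h=v_0$ for the first. Fix $t$ and let $\rho=\outcome_h(\sigma_n,t)$. Put $\pi^0=\pi$ and $h_0=h$. Let $\pi^1,\pi^2,\dots$ be the subsequent plans along $\rho$, adopted at $h_1,h_2,\dots$, and let $x_j=p(h_j,\pi^j,t)$. Between $h_{j-1}$ and $h_j$ the play follows $\pi^{j-1}$ and $t$. At $h_j$ the old plan is not hopeful and the new one is optimal, so
\[
x_{j-1}=p(h_j,\pi^{j-1},t)\le\aVal(h_j)\le x_j .
\]
If there is a last plan $\pi^k$, then $p(\rho)=x_k\ge x_0$. Otherwise there are infinitely many repairs. Then $\rho$ reaches no leaf, and the repair at some $h_j$ with $j\ge1$ is free. Hence $x_0\le\aVal(h_j)\le0=p(\rho)$.
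\end{proof}

The next lemma is the core of the proof. It needs no assumption on the memory of $\tau$ or $\tau'$.

\begin{lemma}\label{lem:three}
Let $\sigma\preceq\tau\preceq\tau'$ and $\sigma_n\preceq\tau'$. If $\sigma_n$ freezes at no history compatible with $\tau$, then $\tau\preceq\sigma_n$.
\end{lemma}
\begin{proof}
Fix $t$. If $\sigma_n$, $\tau$ and $\tau'$ all have the same outcome against $t$, there is nothing to show. Otherwise let $h$ be the longest common prefix of the three outcomes. It ends in $V_1$, and the three moves at $h$ are not all equal. By hypothesis $\sigma_n$ has not frozen, so its plan $\pi$ at $h$ is sound. In both cases of the definition of soundness, we show that
\[
p(\tau,t)\le\aVal(h)\le p(\sigma_n,t).
\]

Suppose that $\pi$ is optimal at $h$ and $h$ is closed. Then $\sigma_n$ is optimal at $h$ by Lemma~\ref{lem:improve}, which gives the right inequality. By Lemma~\ref{lem:split}, $\tau'$ is also optimal at $h$. As $h$ is closed, $\tau'$ is not hopeful there, so $p(\tau,t)\le p(\tau',t)\le\aVal(h)$.

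Suppose that $\pi$ is hopeful at $h$. Then so is $\sigma_n$ by Lemma~\ref{lem:improve}, and Lemma~\ref{lem:split} gives $\sigma_n(h)=\tau'(h)$. It is therefore $\tau(h)$ that differs from the other two moves. By Lemma~\ref{lem:split} applied to $\tau\preceq\tau'$, the strategy $\tau$ is not hopeful at $h$, which gives the left inequality. If $\pi$ were the initial plan, the same lemma applied to $\sigma\preceq\tau$ would give $\tau(h)=\sigma(h)=\sigma_n(h)$, which is false. So $\pi$ was adopted in a repair, and is optimal at $h$. Lemma~\ref{lem:improve} now gives the right inequality.
\end{proof}

\begin{theorem}[{\cite[Theorem~35]{BJPRV}}]\label{theo:main}
Let $\sigma$ be a dominated finite memory strategy in a generalised safety/reachability game. Then some admissible finite memory strategy or some maximal uniform chain dominates $\sigma$.
\end{theorem}
\begin{proof}
Consider the strategies $\sigma_n$ of Definition~\ref{def:repair}. They have finite memory, and $\sigma\preceq\sigma_n$ by Lemma~\ref{lem:improve}.

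Suppose that some $\sigma_n$ never freezes. If $\sigma_n\preceq\tau$, then Lemma~\ref{lem:three} with $\tau'=\tau$ gives $\tau\preceq\sigma_n$. So $\sigma_n$ is admissible. As $\sigma$ is not, we have $\sigma\prec\sigma_n$ and are done. We may thus assume that each $\sigma_n$ freezes at some history. We have seen that a parameterized automaton realizes $(\sigma_n)_{n\in\N}$, so it remains to show that this sequence is increasing and maximal.

\emph{The sequence is increasing.} The strategies $\sigma_n$ and $\sigma_{n+1}$ hold the same plans until $\sigma_n$ freezes. Let it freeze at $h$. From there it follows a plan that is unsound at $h$, so it is itself unsound, and in particular not hopeful, at $h$. In contrast, $\sigma_{n+1}$ makes a repair, so it is optimal and sound at $h$ by Lemma~\ref{lem:improve}. Hence $p(\sigma_n,t)\le\aVal(h)\le p(\sigma_{n+1},t)$ whenever $t$ leads to such an $h$, and against any other $t$ the two outcomes coincide. Thus $\sigma_n\preceq\sigma_{n+1}$. The converse fails, since by Lemma~\ref{lem:split} it would make $\sigma_n$ sound where it freezes.

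\emph{The sequence is maximal.} Let $C$ be a chain of finite memory strategies with $(\sigma_n)_{n\in\N}\sqsubseteq C$, and let $\tau\in C$. We seek $N$ with $\tau\preceq\sigma_N$. Moving up in $C$, we may assume $\sigma_1\preceq\tau$, and hence $\sigma\preceq\tau$. Let $\tau$ be realized with $k$ states, and put $N=k|V|$. The chain $C$ contains a common upper bound $\tau'$ of $\tau$ and $\sigma_N$. By Lemma~\ref{lem:three}, it suffices to show that $\sigma_N$ freezes at no history compatible with $\tau$.

Suppose that it freezes at such a history $h$. Then $h$ contains no leaf, and a token is required at $N+1$ successively longer prefixes $h_0,\dots,h_N=h$. At $h_0$ the strategy $\sigma_1$ makes a repair, so it is optimal there by Lemma~\ref{lem:improve}. Lemma~\ref{lem:split} then gives
\[
\aVal(h_0,\tau)=\aVal(h_0)>0 .
\]
Two of the $N+1$ prefixes end in the same vertex, with the automaton of $\tau$ about to read it in the same state. Repeating the segment between them forever yields an outcome that extends $h_0$, is compatible with $\tau$, and reaches no leaf. It pays $0$, a contradiction.
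\end{proof}

\section{Conclusions and outlook}

In a generalised safety/reachability game, the two alternatives of Theorem~\ref{theo:main} correspond to two ways in which the repair of a finite memory strategy can go. If some supply of tokens always suffices, we obtain an admissible strategy. If every supply can run out, we obtain a maximal uniform chain. We have not revisited the order-theoretic or the algorithmic results of~\cite{BJPRV}.

An extension to $\omega$-regular objectives is suggested in~\cite{BJPRV}. Our proof uses the payoff $0$ of plays without a leaf at three points: the construction of the plans, the case of infinitely many repairs, and the pumping step. These are the points at which such an extension would need new arguments.

\end{document}
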